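\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the characterisation of linear metric projections in~$\ell_p^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent\textbf{Abstract.} We give an elementary proof that the metric projection onto a subspace of~$\ell_p^n$, $1<p<\infty$, $p\neq 2$, is linear precisely when the subspace is spanned by vectors with at most two nonzero entries. For any other subspace we write down two vectors in the kernel of the projection whose sum can lie in the kernel only if $2^{p-1}=2$. A separate short argument covers all closed subspaces of~$\ell_p$.\\[2mm]
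  \noindent\textbf{Keywords.} Metric projection, contractive projection, duality mapping\\[2mm]
  \noindent\textbf{Mathematics Subject Classifications (2020).} 41A65, 46B04, 46B45
\end{abstract}

\section{Introduction}

Let $1<p<\infty$ and let $L$ be a closed subspace of the real space $\ell_p^n$ or $\ell_p$. These spaces are reflexive and strictly convex, so for every point $x$ there is exactly one $P_Lx\in L$ with
\[
  \|x-P_Lx\|=\min_{a\in L}\|x-a\|.
\]
The resulting \emph{metric projection} $P_L$ is always linear if $p=2$. We are concerned with the subspaces for which it is linear if $p\neq2$.

In~\cite[Corollary~5.3]{Deutsch}, F.~Deutsch showed that a line has this property exactly when it is spanned by a vector with at most two nonzero entries; for the dual statement on hyperplanes see B.~Beauzamy and B.~Maurey~\cite{BeauzamyMaurey}. In~\cite[Theorem~3.5]{BargetzLuggin}, C.~Bargetz and F.~Luggin proved that an arbitrary subspace of~$\ell_p^n$ has it exactly when it is spanned by such vectors. Their proof combines Deutsch's result, a convergence theorem of W.~Stiles~\cite{Stiles} for the iterates of $(\Id-P_A)(\Id-P_B)$, and an inductive lemma on systems of nonlinear equations. Finite dimensional subspaces of~$L_p$ with linear metric projection had earlier been characterised by P.-K.~Lin in~\cite{Lin}.

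There is a second route to this theorem. If $P_L$ is linear, then $\Id-P_L$ is a contractive projection, and by a theorem of F.~Bohnenblust~\cite{Bohnenblust} the range of such a projection on~$\ell_p^n$ is spanned by disjointly supported vectors. Contractive projections on~$L_p$ were described by T.~Ando in~\cite{Ando}, and those on~$\ell_p$ with finite dimensional kernel by M.~Baronti and P.~L.~Papini in~\cite{BarontiPapini}. The proofs of the structure theorem by S.~Bernau and H.~E.~Lacey~\cite{BernauLacey}, by J.~Lindenstrauss and L.~Tzafriri~\cite[Theorem~2.a.4]{LT} and by B.~Lemmens and O.~van~Gaans~\cite{LemmensGaans} rest on the derivative of the duality mapping, that is, on second derivatives of the norm. Our account of this literature follows~\cite{Survey} and the introduction of~\cite{LRG}.

This leads to two questions.
\begin{enumerate}[(i)]
\item Can the characterisation be read off directly from the first order condition for a nearest point?
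\item Is there a similarly direct argument in infinite dimensions?
\end{enumerate}

In Section~2 we answer the first question with a complete proof of the theorem of Bargetz and Luggin. Like them, we start from the first order condition and a basis in echelon form. Our observation is that a single addition of two vectors then finishes the proof. It needs no induction, no convergence theorem and no second derivative, and the results of Deutsch and Bohnenblust for~$\ell_p^n$ are consequences rather than ingredients.

In Section~3, which is not needed for the finite dimensional theorem, we answer the second question. The statement obtained there can also be derived from Ando's theorem, so in both sections our contribution is the proof.

\section{Linear metric projections in $\ell_p^n$}

We write $e_1,e_2,\dotsc$ for the unit vectors, $\ker P_L=\{x\colon P_Lx=0\}$, and
\[
  \phi(t)=\sign(t)|t|^{p-1}.
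\]
The function $\phi$ is a bijection of~$\R$ which satisfies $\phi(st)=\phi(s)\phi(t)$. We begin with two standard facts, cf.~\cite[Lemmas~3.2, 3.3 and~4.1]{BargetzLuggin}, together with their proofs.

\begin{lemma}\label{lem:kernel}
  Let $1<p<\infty$ and let $L\subset\ell_p^n$ be the span of a set~$S$.
  \begin{enumerate}[(i)]
  \item $P_Lx=0$ if and only if $\sum_j a_j\phi(x_j)=0$ for all $a\in S$.
  \item $P_L$ is linear if and only if $\ker P_L$ is a linear subspace.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \textit{(i)} The equation $P_Lx=0$ says that for each $a\in L$ the convex function $t\mapsto\|x+ta\|^p$ is minimal at $t=0$, i.e.\ that its derivative $p\sum_j a_j\phi(x_j)$ at this point vanishes. This expression is linear in~$a$, so it suffices to consider $a\in S$.

  \textit{(ii)} The kernel of a linear map is a subspace. For the converse, note that $P_L(a+x)=a+P_Lx$ for $a\in L$. Hence $x-P_Lx\in\ker P_L$ for all~$x$, and $P_L(a+z)=a$ for $a\in L$ and $z\in\ker P_L$. So if $\ker P_L$ is a subspace, it is a complement of~$L$ and $P_L$ is the linear projection onto $L$ along it.
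\end{proof}

\begin{theorem}\label{thm:main}
  Let $1<p<\infty$, $p\neq2$, and let $L$ be a subspace of~$\ell_p^n$. Then $P_L$ is linear if and only if $L$ is spanned by vectors with at most two nonzero entries, or equivalently, has a basis of vectors of the form $e_i+\lambda e_j$ with $\lambda\in\R$.
\end{theorem}

\begin{proof}
  For $a=e_i+\lambda e_j$, the equation in Lemma~\ref{lem:kernel}\textit{(i)} is $\phi(x_i)=-\lambda\phi(x_j)$, which is equivalent to the linear equation $x_i=\phi^{-1}(-\lambda)\,x_j$. Hence if $L$ is spanned by such vectors, $\ker P_L$ is a subspace and $P_L$ is linear.

  Conversely, let $P_L$ be linear. We take the basis of $L$ in reduced row echelon form. After renumbering the coordinates, it consists of the vectors
  \[
    e_i-\sum_{j>d}b_{ij}e_j,\qquad i=1,\dotsc,d,
  \]
  and it suffices to show that for each $i$ at most one $b_{ij}$ is nonzero. By Lemma~\ref{lem:kernel}\textit{(i)}, $\ker P_L$ is the solution set of
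  \begin{equation}\label{eq:system}
    \phi(x_i)=\sum_{j>d}b_{ij}\phi(x_j),\qquad i=1,\dotsc,d.
  \end{equation}
  As $\phi$ is bijective, each choice of the \emph{free} coordinates $x_{d+1},\dotsc,x_n$ determines a solution.

  Suppose that $b_{ij}\neq0$ and $b_{ik}\neq0$ with $j\neq k$. Let $x$ be the solution whose only nonzero free coordinate is $x_j=\phi^{-1}(1/b_{ij})$, and $y$ the solution whose only nonzero free coordinate is $y_k=\phi^{-1}(1/b_{ik})$. The $i$-th equation gives $x_i=y_i=1$. Since $P_L$ is linear, $x+y$ is a solution too. Its nonzero free coordinates are $x_j$ and~$y_k$, so its $i$-th equation reads
  \[
    2^{p-1}=\phi(x_i+y_i)=b_{ij}\phi(x_j)+b_{ik}\phi(y_k)=2.
  \]
  This contradicts $p\neq2$.
\end{proof}

\begin{remark}
  The proof also yields Bohnenblust's theorem. Let $Q$ be a contractive linear projection on~$\ell_p^n$ and $L=\ker Q$. Then $\|Qx\|=\|Q(x-a)\|\leq\|x-a\|$ for all $a\in L$. Hence $P_L=\Id-Q$ is linear and the range of~$Q$ is $\ker P_L$. By~\eqref{eq:system}, this subspace has the basis
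  \[
    e_j+\sum_{i\leq d}\phi^{-1}(b_{ij})e_i,\qquad j=d+1,\dotsc,n.
  \]
  These vectors have disjoint supports, since no row of $(b_{ij})$ has two nonzero entries.
\end{remark}

\section{Linear metric projections onto closed subspaces of $\ell_p$}

Lemma~\ref{lem:kernel} and its proof remain valid if $L$ is the closed span of a set $S\subset\ell_p$. Indeed, the series $\|x+ta\|^p$ may be differentiated term by term, since for $|t|\leq1$ the derivative of its $j$-th term is bounded by the summable quantity $p(|x_j|+|a_j|)^p$. Moreover, $\Phi(x)=(\phi(x_j))_j$ defines a bijection from $\ell_p$ onto its dual~$\ell_q$, $q=p/(p-1)$, so $\sum_j a_j\phi(x_j)$ depends continuously on~$a$. In terms of the annihilator $L^\perp\subset\ell_q$, part~\textit{(i)} of the lemma states that
\begin{equation}\label{eq:annihilator}
  \Phi(\ker P_L)=L^\perp.
\end{equation}

The next lemma takes the place of the echelon form. Its last step, a vanishing sum whose terms all have the same sign, is modelled on J.~Lamperti's use in~\cite{Lamperti} of the equality case of Clarkson's inequality.

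\begin{lemma}\label{lem:disjoint}
  Let $1<p<\infty$, $p\neq2$, let $L\subset\ell_p$ be a closed subspace for which $P_L$ is linear, and let $u=e_i-P_Le_i$ for some~$i$. Then every $y\in\ker P_L$ with $y_i=0$ vanishes on the support of~$u$.
\end{lemma}

\begin{proof}
  Since $e_i-u\in L$, equation~\eqref{eq:annihilator} gives
  \begin{equation}\label{eq:reproduce}
    \phi(z_i)=\sum_j u_j\phi(z_j)\qquad\text{for all } z\in\ker P_L.
  \end{equation}
  The vectors $u+y$, $u-y$ and $u$ lie in $\ker P_L$ and have the same $i$-th entry. Adding~\eqref{eq:reproduce} for the first two and subtracting it twice for the third, we get
  \[
    0=\sum_{j\colon u_j\neq0}|u_j|^p\,h(y_j/u_j),\qquad\text{where}\quad h(t)=\phi(1+t)+\phi(1-t)-2.
  \]
  The function $h$ is even and continuous, and $h(0)=0$. For $t>0$, $t\neq1$, its derivative
  \[
    h'(t)=(p-1)\big((1+t)^{p-2}-|1-t|^{p-2}\big)
  \]
  has the sign of $p-2$. Hence $(p-2)h(t)>0$ for all $t\neq0$, and the sum can vanish only if $y_j=0$ whenever $u_j\neq0$.
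\end{proof}

\begin{theorem}
  Let $1<p<\infty$, $p\neq2$, and let $L$ be a closed subspace of~$\ell_p$. Then $P_L$ is linear if and only if $L$ is the closed span of vectors with at most two nonzero entries.
\end{theorem}

\begin{proof}
  Sufficiency follows as in the first paragraph of the proof of Theorem~\ref{thm:main}. Now let $P_L$ be linear, and let $L_0$ be the closed span of the elements of $L$ with at most two nonzero entries. Since $\|P_Lx\|\leq2\|x\|$, the vectors $P_Le_i$ span a dense subspace of~$L$, so it suffices to show that they belong to~$L_0$.

  Fix $i$ and let $u=e_i-P_Le_i$. If $u=0$, then $P_Le_i=e_i\in L_0$. Otherwise \eqref{eq:reproduce} gives $\phi(u_i)=\|u\|^p>0$, and the numbers $\lambda_j=\phi(u_j/u_i)$ satisfy $\sum_j u_j\lambda_j=1$. Let $j$ be an index with $u_j\neq0$. For every $z\in\ker P_L$, Lemma~\ref{lem:disjoint} applied to $z-(z_i/u_i)u$ shows that $z_j=(u_j/u_i)z_i$, i.e.\ $\phi(z_j)=\lambda_j\phi(z_i)$. By~\eqref{eq:annihilator}, the vector $\lambda_je_i-e_j$ is therefore annihilated by~$L^\perp$, and by the Hahn--Banach theorem it lies in~$L$. Consequently
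  \[
    P_Le_i=e_i-u=\sum_{j\colon u_j\neq0}u_j(\lambda_je_i-e_j)\in L_0.\qedhere
  \]
\end{proof}

\end{document}
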